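# Allocating Advertising Budgets with Observed Thresholds: Worst-Case Hardness and Guarantees for Random Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study threshold influence when the advertiser observes the thresholds before choosing a campaign. For arbitrary thresholds, we show that the maximum thresholds coverage problem with $m$ customers is NP-hard to approximate within $m^{1-\varepsilon}$. We then let customers influence one another, draw the thresholds independently and uniformly, and compare an algorithm in expectation with the optimum that knows them. For linear influence over $D$ rounds on any network of maximum in-degree $\gamma$, we give an $O(\gamma D)$-approximation algorithm for buying channels of arbitrary costs. When influence is linear and each of the $n$ nodes can be seeded at unit cost, we obtain a factor of $O(\min\{D\log n,\sqrt{n\log n}\})$ with no degree bound. Finally, for subadditive influence on an acyclic network of any depth and degree, with no deadline, the best single channel approximates the maximum cost-effectiveness within the harmonic number of the number of channels. This last bound is exact for that algorithm.

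## 1. Introduction

An advertiser often knows which customers are easy to persuade and which are not. Miyauchi et al. (2015), extending a model of Alon et al. (2012), represented this knowledge by giving each customer a known threshold. They asked how to maximize the influence of a set of channels under a budget, and how to maximize its *cost-effectiveness*, the influence per unit cost.

Known thresholds take us outside the usual theory of viral marketing. If thresholds are uniformly random and hidden, submodular local influence makes the expected total influence submodular, so the greedy algorithm is $(e/(e-1)+\varepsilon)$-approximate (Kempe et al., 2003; Mossel & Roch, 2010). If thresholds are fixed arbitrarily, influence maximization is NP-hard to approximate within $n^{1-\varepsilon}$ (Kempe et al., 2003).

The experiments of Miyauchi et al. concern a third situation, in which the thresholds are drawn at random and then shown to the algorithm. Write $\sigma_\theta(X)$ for the influence of a campaign $X$ under thresholds $\theta$. The classical guarantee, including the one in their Section 3.2, compares with $\max_X\mathbb{E}\,\sigma_\theta(X)$. The benchmark for an advertiser who observes $\theta$ is

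$$\mathbb{E}\max_X\sigma_\theta(X).$$

This can be much larger. Moreover, $\sigma_\theta$ need not be submodular, even for most $\theta$. We ask whether this benchmark can be approximated when influence also spreads by word of mouth.

### 1.1. Our Contribution

Our results are as follows. In items 2–4, the thresholds are independent, uniform, and observed, and an approximation factor is a ratio of expectations.

1. For arbitrary thresholds, the maximum thresholds coverage problem is NP-hard to approximate within $m^{1-\varepsilon}$, even with unit costs, unit weights, and no word of mouth (Theorem 1). A factor of $m$ is trivial for this problem.

2. For linear influence, we design a $\frac{e}{e-1}(1+(\gamma-1)D)$-approximation algorithm for buying channels under a budget (Theorem 2). Here $\gamma$ is the maximum in-degree and $D$ is the number of rounds. Costs and weights are arbitrary, and the network may have cycles.

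3. For linear influence, when any $k$ of the $n$ nodes may be seeded, we obtain a factor of $O(\min\{D\Lambda,\sqrt{n\Lambda/k}\})$, where $\Lambda=\lceil\ln(en/k)\rceil$ (Theorem 3). This holds on every network.

4. For subadditive influence on an acyclic network with no deadline, the expected optimum is itself subadditive (Theorem 4). Consequently, the best single channel approximates the maximum cost-effectiveness within $1+1/2+\cdots+1/|S|$, where $S$ is the set of channels (Theorem 5).

To see the size of the change, take $\gamma=2$ and $D=O(\log n)$. With arbitrary thresholds, it is NP-hard even to decide whether an affordable campaign has positive value (Example 2). With random thresholds on the same networks, the second result gives a factor of $O(\log n)$.

The second and third results start from one observation. The live-edge model of Kempe et al. is known to describe the influence of each fixed campaign. We show that it also dominates the *maximum* over campaigns. This alone gives no algorithm, because live edges are not part of the input. For the second result we return to the actual thresholds by exploring the channels in a random order. This loses a factor linear in $D$, whereas treating each customer separately would lose a factor exponential in $D$.

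The factors in items 2–4 are not matched by computational lower bounds. In particular, we do not decide whether a constant factor is possible on all networks.

### 1.2. Related Work

Alon et al. (2012) proved $B^{\varepsilon}$-hardness of maximum thresholds coverage for some $\varepsilon>0$, where $B$ is the budget, under a hypothesis on random 3SAT. The problem contains densest $k$-subgraph, which has almost-polynomial hardness under the Exponential Time Hypothesis (Manurangsi, 2017). Related biclique problems have $n^{1-\varepsilon}$-hardness under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Manurangsi, 2018). Theorem 1 needs only $\mathrm{P}\ne\mathrm{NP}$. It encodes independent sets by linear inequalities, as is familiar from maximum feasible subsystem problems (Amaldi & Kann, 1995).

For networks with fixed thresholds, see Lu et al. (2012) for hardness and Karampourniotis et al. (2019) for heuristics. Schoenebeck and Tao (2017) prove hardness on restricted networks and for slightly nonsubmodular influence. Adaptive influence maximization (e.g., Chen et al., 2020) compares with policies that see only the outcomes of their own seeds. Our benchmark sees every threshold in advance.

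Sadeh et al. (2020) bound the variance of a cascade in terms of its number of rounds, in order to maximize expected influence from samples; see also Spaeh et al. (2026). The moment estimate in Section 3.3 is in the spirit of their bound and of the tree-graph inequalities of Aizenman and Newman (1984).

Section 4 pairs a threshold $\theta_t$ with $1-\theta_t$, which is the antisense coupling of Mossel and Roch (2010). Their coupling treats fixed campaigns. To pass a maximum through it, we change one coordinate at a time, as in compression proofs of the reverse Kleitman inequality of Bollobás et al. (1989).

### 1.3. Preliminaries

A set function $f$ is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y$. Every nonnegative submodular function is subadditive. For a vector $w$, we write $w(X)=\sum_{v\in X}w_v$. Let $H_j=\sum_{i=1}^j 1/i$.

We use three known results.

- For every $\varepsilon>0$, approximating a maximum independent set of an $N$-vertex graph within $N^{1-\varepsilon}$ is NP-hard (Zuckerman, 2007).
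- Given sets with costs, elements with weights, and a budget, the maximum weight of an affordable union can be approximated within $e/(e-1)$ in polynomial time (Khuller et al., 1999).
- The greedy algorithm maximizes a nonnegative monotone submodular function under a cardinality constraint within $e/(e-1)$ (Nemhauser et al., 1978). Sufficiently accurate sampled values give $e/(e-1)+\varepsilon$ (Kempe et al., 2003).

## 2. Problem Definition

### 2.1. Thresholds with Word of Mouth

Let $G=(V,E)$ be a directed graph without loops, where $V$ is partitioned into channels $S$ and customers $T$. Put $n=|V|$ and $m=|T|$. Channels have no incoming edges and have weight zero.

A customer $t$ has in-neighbors $\Gamma(t)$, a weight $w_t\ge0$, a threshold $\theta_t\in(0,1]$, and a monotone function $f_t:2^{\Gamma(t)}\to[0,1]$ with $f_t(\emptyset)=0$. We abbreviate $f_t(A\cap\Gamma(t))$ to $f_t(A)$, and put $\gamma=\max_t|\Gamma(t)|\ge1$. Influence is *linear* if

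$$f_t(A)=\sum_{u\in A\cap\Gamma(t)}p_{ut},\qquad p_{ut}\ge0,\qquad \sum_{u\in\Gamma(t)}p_{ut}\le1 .$$

A set $X\subseteq V$ starts the cascade

$$A_0=X,\qquad A_{j+1}=A_j\cup\{t\in T: f_t(A_j)\ge\theta_t\}.$$

Given a deadline $D\ge1$, define $A_\theta(X)=A_D$ and $\sigma_\theta(X)=w(A_\theta(X))$. *No deadline* means $D=n$. We consider three problems, in each of which $\theta$ is part of the input.

- *Budget allocation:* given costs $c_s>0$ and a budget $B$, maximize $\sigma_\theta(X)$ over $X\subseteq S$ with $c(X)\le B$.
- *Seeding:* given $1\le k\le n$, maximize $\sigma_\theta(X)$ over $X\subseteq V$ with $|X|\le k$.
- *Cost-effectiveness:* maximize $d_\theta(X)=\sigma_\theta(X)/c(X)$ over nonempty $X\subseteq S$.

By *random thresholds* we mean that the rest of the instance is fixed arbitrarily and the $\theta_t$ are then drawn independently and uniformly from $(0,1)$. An algorithm is *$\alpha$-approximate in expectation* if its expected objective value is at least $1/\alpha$ times the expected optimal value.

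**Example 1** (Maximum thresholds coverage). Let all edges go from $S$ to $T$, let $f_t(X)=|X\cap\Gamma(t)|/|\Gamma(t)|$, and let costs be one. Each customer then requires a prescribed number of its channels. This is the problem of Alon et al. (2012), and a special case of their target-side model.

**Example 2** (Monotone circuits). A customer with two incoming edges of influence $1/2$ is an OR gate if $\theta_t\le1/2$, and an AND gate otherwise. Given a graph, take a unit-cost channel for each vertex and an OR gate for each edge. Join these gates by a balanced tree of AND gates, and put weight only on its root. Then $\gamma=2$, the depth is $O(\log n)$, and the optimum is positive exactly when the graph has a vertex cover of size at most $B$.

In the same way, cost-effectiveness on acyclic networks contains the minimum monotone satisfying assignment problem. That problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ (Dinur & Safra, 2004).

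### 2.2. Arbitrary Thresholds

Example 2 uses several rounds. We now show that one round already rules out any substantial improvement on the factor $m$, which is obtained by influencing a single customer.

**Theorem 1.** *For every $\varepsilon>0$, the maximum thresholds coverage problem with unit costs and unit weights has no polynomial-time $m^{1-\varepsilon}$-approximation algorithm unless $\mathrm{P}=\mathrm{NP}$.*

The idea is to let a customer see all, half, or none of a block of channels. Because the budget is fixed, these act as coefficients $+1$, $0$, and $-1$. Choosing the halves orthogonally ensures that a campaign can exploit them for only a few customers.

*Proof.* We may assume $\varepsilon<1$. Take a graph with $N\ge3$ vertices and independence number $\alpha$, and put $\ell=\lceil6/\varepsilon\rceil$.

Create a customer $t$ for each $\ell$-tuple of vertices whose set of entries $P_t$ is independent. Let $Q_t$ be the set of vertices adjacent to $P_t$, so that $P_t\cap Q_t=\emptyset$. We have $m\le N^\ell$.

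Let $M$ be the power of two with $m<M\le2m$. From the Sylvester–Hadamard matrix, choose vectors $h_t\in\{\pm1\}^M$ for $t\in T$ that are orthogonal to each other and to the all-ones vector.

Create $2N$ blocks of $M$ channels: one block for each vertex, and $N$ spare blocks. The set $\Gamma(t)$ contains all of block $g$ if $g\in P_t$, and none of it if $g\in Q_t$. In every other block it contains the positions where $h_t=+1$. The budget is $NM$, and $t$ requires $M(N+|P_t|)/2$ channels.

For a campaign $X$, let $x_g\in\{0,1\}^M$ be its indicator on block $g$. Define

$$y_g=\frac{\langle x_g,\mathbf 1\rangle}{M},\qquad z_{gt}=\frac{\langle x_g,h_t\rangle}{M},\qquad e_t=\sum_{g\notin P_t\cup Q_t}z_{gt}.$$

Counting block by block gives

$$\frac{2|X\cap\Gamma(t)|}{M}=\sum_g y_g+\sum_{g\in P_t}y_g-\sum_{g\in Q_t}y_g+e_t. \tag{1}$$

First buy the blocks of a maximum independent set and $N-\alpha$ spare blocks. Then every $e_t$ is zero, and (1) equals $N+|P_t|$ for each tuple drawn from this set. Hence the optimum is at least $\alpha^\ell$.

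Now let $X$ be any feasible campaign, so that $\sum_g y_g\le N$. Bessel's inequality gives $\sum_t z_{gt}^2\le y_g$. By Cauchy–Schwarz,

$$\sum_t e_t^2\le 2N\sum_g\sum_t z_{gt}^2\le2N^2.$$

Thus at most $2N^2$ customers have $e_t\ge1$. By (1), every other influenced customer satisfies

$$\sum_{g\in P_t}(1-y_g)+\sum_{g\in Q_t}y_g<1.$$

For such a customer, $P_t$ is contained in

$$J=\{v: y_v>y_u\text{ for every neighbor }u\text{ of }v\},$$

which is an independent set. Replace $J$ by a single vertex if it is empty. Then $X$ influences at most $|J|^\ell+2N^2\le N^3|J|^\ell$ customers.

If $X$ is $m^{1-\varepsilon}$-approximate, then $N^3|J|^\ell\ge\alpha^\ell/N^{\ell(1-\varepsilon)}$. Therefore $|J|\ge\alpha/N^{1-\varepsilon/2}$. The construction takes polynomial time, so Zuckerman's theorem gives $\mathrm{P}=\mathrm{NP}$. ∎

In the rest of the paper, thresholds are random.

## 3. Budget-Constrained Maximization

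Throughout this section, influence is linear and $G$ may contain cycles.

### 3.1. An Upper Bound on the Optimum

We recall the live-edge model. Each customer $t$ independently chooses a *parent* $\omega_t$. It chooses $u\in\Gamma(t)$ with probability $p_{ut}$, and no parent with the remaining probability. The *chain* of a node is the sequence obtained by starting there and following parents. Let $R_\omega(X)$ be the set of nodes whose chain meets $X$ within $D$ steps.

**Lemma 1.** *For every nonempty family $\mathcal F\subseteq2^V$,*

$$\mathbb{E}\max_{X\in\mathcal F}\sigma_\theta(X)\le\mathbb{E}\max_{X\in\mathcal F}w(R_\omega(X)).$$

*For a fixed $X$, the variables $\sigma_\theta(X)$ and $w(R_\omega(X))$ have the same distribution.*

The second statement is the equivalence of Kempe et al. (2003). It comes out of the same argument.

*Proof.* Consider cascades in which each customer $t$ follows one of two rules. It joins in round $j$ if $f_t(A_{j-1})\ge\theta_t$ (the threshold rule), or if $\omega_t\in A_{j-1}$ (the parent rule). Using the parent rule everywhere produces $R_\omega(X)$.

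We switch the customers to the parent rule one at a time. It suffices to show that, for every $r$, a switch does not decrease the probability that some $X\in\mathcal F$ has value at least $r$.

Let $t$ be the customer being switched, and fix the random choices of all other customers. If a set containing $t$ has value at least $r$, the probability is one under both rules. Otherwise, discard the sets containing $t$.

For each remaining $X$ and each $j\in\{1,\dots,D,\infty\}$, let $g(X,j)$ be the value obtained when $t$ is made to join exactly in round $j$. Here $j=\infty$ means that $t$ never joins, and we denote that cascade by $A^X_0,A^X_1,\dots$. Both rules are monotone, so $g(X,j)$ is nonincreasing in $j$. Under either rule, $t$ joins in the first round $j$ for which $A^X_{j-1}$ satisfies the rule.

If some $g(X,\infty)\ge r$, both probabilities are again one. Otherwise, put

$$\mathcal K=\{A^X_{j-1}: 1\le j\le D,\ g(X,j)\ge r\}.$$

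The value $r$ is reached exactly when some member of $\mathcal K$ satisfies the rule of $t$. If $\mathcal K$ is empty, both probabilities are zero. If not, the probabilities under the threshold rule and the parent rule are the two sides of

$$\max_{A\in\mathcal K}f_t(A)\le f_t\Big(\bigcup_{A\in\mathcal K}A\Big).$$

Integrating over $r$ proves the first statement. When $\mathcal F$ has one member, the sets in $\mathcal K$ are nested and equality holds for every $r$. This proves the second. ∎

### 3.2. Choosing Channels

Our algorithm runs the cascade of each channel alone and then solves a coverage problem.

**Algorithm 1** SingleChannelCover

1. For each $s\in S$, compute $C_s=A_\theta(\{s\})$ using the observed thresholds.
2. Find an $e/(e-1)$-approximate maximizer $X$ of $w(\bigcup_{s\in X}C_s)$ subject to $c(X)\le B$.
3. Return $X$.

**Theorem 2.** *For linear influence and random thresholds, every nonempty family $\mathcal F\subseteq2^S$ satisfies*

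$$\mathbb{E}\max_{X\in\mathcal F}\sigma_\theta(X)\le\big(1+(\gamma-1)D\big)\;\mathbb{E}\max_{X\in\mathcal F}w\Big(\bigcup_{s\in X}C_s\Big). \tag{2}$$

*Hence Algorithm 1 is a polynomial-time algorithm for budget allocation that is $\frac{e}{e-1}(1+(\gamma-1)D)$-approximate in expectation.*

For the analysis, we build a forest from $\theta$ and an ordering $\pi$ of $S$. We maintain a set of *discovered* nodes and a subset $P$ of *processed* nodes, both initially empty. To process a discovered node $u$, we add it to $P$. Every undiscovered customer $t$ with $f_t(P)\ge\theta_t$ then becomes discovered, as a child of $u$.

There is one phase for each channel, in the order $\pi$. At the start of the phase of $s$, call a customer *exposed* if it has an in-neighbor in $P$. This designation stays fixed during the phase. A node discovered in the phase is *clean* if its path from $s$, including the node itself, contains no exposed customer.

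The phase begins by discovering $s$, and continues until every discovered node has been processed. Among the waiting nodes, it prefers clean ones, then those of smallest depth, and breaks ties in a fixed way. Let $\varphi(\theta,\pi)$ be the resulting forest. Its roots are the channels.

**Lemma 2.** *A clean node of depth $j\le D$ in the tree of $s$ belongs to $C_s$.*

*Proof.* Only a clean node can have a clean child. Thus the phase of $s$ processes all its clean nodes first, in order of nondecreasing depth.

We show by induction that a clean node of depth $j$ is active by round $j$ in the cascade of $\{s\}$. This is clear for $j=0$. Let $t$ be clean of depth $j\ge1$. When $t$ is discovered, $f_t(P)\ge\theta_t$. Since $t$ is not exposed, every node of $P\cap\Gamma(t)$ was processed in the current phase. These nodes are clean and have depth at most $j-1$. By induction they are active by round $j-1$, so $t$ is active by round $j$. ∎

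Let $\varphi_\omega$ be the forest of the live-edge model formed by the nodes whose chains end in $S$.

**Lemma 3.** *For each fixed $\pi$, the forest $\varphi(\theta,\pi)$ has the same distribution as $\varphi_\omega$.*

*Proof.* Fix a forest $\psi$ in $G$ with root set $S$ and node set $U$, and write $\psi(t)$ for the parent of $t$. Simulate the exploration, letting each processed node discover exactly its children in $\psi$. This yields an ordering of $U$ that depends only on $\psi$ and $\pi$.

For $t\in U\cap T$, let $a_t$ be the sum of $p_{ut}$ over the in-neighbors $u$ that precede $\psi(t)$ in this ordering. By induction over the processing steps, the actual exploration produces $\psi$ if and only if

$$a_t<\theta_t\le a_t+p_{\psi(t)t}\quad(t\in U\cap T),\qquad \theta_t>f_t(U)\quad(t\in T\setminus U).$$

This event has probability

$$\prod_{t\in U\cap T}p_{\psi(t)t}\prod_{t\in T\setminus U}(1-f_t(U)).$$

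On the other hand, $\varphi_\omega=\psi$ exactly when each customer in $U$ chooses its parent in $\psi$ and no other customer chooses a parent in $U$. This has the same probability. ∎

*Proof of Theorem 2.* Choose $\pi$ uniformly at random, independently of $\theta$, and put $\varphi=\varphi(\theta,\pi)$. By Lemma 3, the conditional distribution of $\varphi$ does not depend on $\pi$. Therefore $\varphi$ and $\pi$ are independent.

For $X\subseteq S$, let $R(X)$ be the set of nodes of depth at most $D$ in the trees of $\varphi$ rooted in $X$. Choose $X^*\in\mathcal F$ maximizing $w(R(X))$, as a function of $\varphi$ alone. Lemmas 1 and 3 give

$$\mathbb{E}\max_{X\in\mathcal F}\sigma_\theta(X)\le\mathbb{E}\,w(R(X^*)). \tag{3}$$

Condition on $\varphi$, and take a customer $t\in R(X^*)$ in the tree of $s\in X^*$. The path from $s$ to $t$ has at most $D$ customers. Each has at most $\gamma-1$ in-neighbors besides its parent. Hence at most $(\gamma-1)D$ other trees contain an in-neighbor of a customer on this path.

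At the start of the phase of $s$, the set $P$ is the union of the trees whose roots precede $s$. So $t$ is clean if $s$ precedes the roots of all those other trees. Since $\pi$ is still uniform given $\varphi$, this has probability at least $1/(1+(\gamma-1)D)$. By Lemma 2, summing over $t$ gives

$$\mathbb{E}\,w\Big(\bigcup_{s\in X^*}C_s\Big)\ge\frac{\mathbb{E}\,w(R(X^*))}{1+(\gamma-1)D}.$$

Together with (3), this proves (2). Monotonicity gives $\bigcup_{s\in X}C_s\subseteq A_\theta(X)$ for every $X$. The guarantee for Algorithm 1 follows by taking $\mathcal F$ to be the family of affordable sets. ∎

**Remark 1.** Inequality (2) is tight within a factor of two for all $\gamma$ and $D$. Take a complete $\gamma$-ary tree of height $D$, directed toward its root, with channels at the leaves. Give every edge influence $1/\gamma$, put weight one on the root and zero elsewhere, and let $\mathcal F=\{S\}$. The left side of (2) is one.

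Let $q_j$ be the probability that a node of height $j$ lies in some $C_s$. Then $q_0=1$ and

$$q_{j+1}=\frac{1-(1-q_j)^\gamma}{\gamma}\le\frac{q_j}{1+(\gamma-1)q_j/2}.$$

The inequality says that $(1-q)^\gamma(2+(\gamma-1)q)-2+(\gamma+1)q\ge0$ on $[0,1]$. This function vanishes at zero and has derivative $(\gamma+1)[1-(1-q)^{\gamma-1}(1+(\gamma-1)q)]\ge0$. It follows that $1/q_D\ge1+(\gamma-1)D/2$.

### 3.3. Choosing Seeds

When every node can be seeded at unit cost, the dependence on $\gamma$ can be removed. Define

$$F(X)=\mathbb{E}\,\sigma_\theta(X),\qquad F_k=\max_{|X|\le k}F(X),\qquad \Lambda=\lceil\ln(en/k)\rceil,$$

where $X$ ranges over subsets of $V$. By Lemma 1, $F(X)=\mathbb{E}\,w(R_\omega(X))$. Thus $F$ is monotone and submodular, and $F_{jk}\le jF_k$ for every positive integer $j$.

**Theorem 3.** *For linear influence and random thresholds,*

$$\mathbb{E}\max_{|X|\le k}\sigma_\theta(X)\le\rho F_k,\qquad \rho=O\big(\min\{D\Lambda,\sqrt{n\Lambda/k}\}\big).$$

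*If $\sum_u p_{ut}\le1-\eta$ for every customer $t$, where $\eta>0$, we may also take $\rho=O(\eta^{-1}\Lambda\log n)$ for every deadline. In each case, seeding has a randomized polynomial-time algorithm that is $O(\rho)$-approximate in expectation.*

The key step bounds the moments of one cascade by the expected influence of a larger seed set.

**Lemma 4.** *If $|X|\le k$ and $q$ is a positive integer, then $\mathbb{E}[w(R_\omega(X))^q]\le(F_{k+qD})^q$.*

*Proof.* Put $W=w(R_\omega(X))$. Fix $j<q$ and nodes $t_1,\dots,t_j$. Condition on these nodes lying in $R_\omega(X)$, and on their chains up to the first node of $X$. Let $Y$ consist of $X$ and the nodes of these chains. Then $|Y|\le k+jD$, and the conditioning specifies exactly the parents of the nodes in $Y\setminus X$.

We have $R_\omega(X)\subseteq R_\omega(Y)$. The latter set depends only on the parents of nodes outside $Y$, whose distribution is unchanged. Hence the conditional expectation of $W$ is at most $F(Y)\le F_{k+qD}$.

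Average over the chains, multiply by $w_{t_1}\cdots w_{t_j}\Pr[t_1,\dots,t_j\in R_\omega(X)]$, and sum over $t_1,\dots,t_j$. We obtain $\mathbb{E}\,W^{j+1}\le F_{k+qD}\,\mathbb{E}\,W^j$. The lemma follows by induction. ∎

*Proof of Theorem 3.* By Lemma 1, it suffices to bound the optimum of the live-edge model. Put $q=k\Lambda$, so that $\binom nk\le e^q$. Jensen's inequality and Lemma 4 give

$$\mathbb{E}\max_{|X|=k}w(R_\omega(X))\le\Big(\sum_{|X|=k}\mathbb{E}[w(R_\omega(X))^q]\Big)^{1/q}\le e(1+D\Lambda)F_k. \tag{4}$$

This is the first bound.

Next let $1\le L<D$. Call a node *long* if its chain contains at least $L+1$ distinct nodes, and let $W_L$ be the expected total weight of long nodes. Every node of $R_\omega(X)$ either reaches $X$ within $L$ steps or is long. Shortening the deadline does not increase $F_k$. So (4), applied with deadline $L$, gives

$$\mathbb{E}\max_{|X|=k}w(R_\omega(X))\le e(1+L\Lambda)F_k+W_L. \tag{5}$$

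A uniformly random $k$-set misses the first $L$ nodes of a long chain with probability at most $(1-k/n)^L\le1/(1+kL/n)$. The expected influence of this random set is at most $F_k$. Therefore

$$W_L\le\Big(1+\frac{n}{kL}\Big)F_k.$$

Take $L=\lceil\sqrt{n/(k\Lambda)}\rceil$, using (5) if $L<D$ and (4) otherwise. Since $\Lambda\le2n/k$, we obtain $\rho=O(\sqrt{n\Lambda/k})$.

If incoming influences sum to at most $1-\eta$, a node is long with probability at most $(1-\eta)^L$. For $L=\lceil\eta^{-1}\ln n\rceil$, this gives $W_L\le w(V)/n\le F_k$. The additional bound follows from (4) or (5) in the same way.

Finally, run the greedy algorithm on $F$ with sampled values. Each sample lies in $[0,w(V)]$ and $F_k\ge w(V)/n$, so polynomially many samples suffice. The output is independent of the actual thresholds and has expected influence $\Omega(F_k)$. ∎

**Remark 2.** This algorithm does not read $\theta$, so Theorem 3 also bounds the value of observing the thresholds. For such algorithms, a factor of $\Omega(D)$ is necessary.

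Take $D+1$ layers of $D$ nodes, and join consecutive layers completely with influence $1/D$. Give weight one to the nodes of the last layer and zero to the others. Every single seed has expected influence one.

Let $W$ be the influence of a fixed node in the first layer. Two chains starting in the last layer meet with probability at least $1-(1-1/D)^D\ge1/2$. Given that they meet, they end at this node with probability $1/D$. Hence $\mathbb{E}\,W^2\ge D/2$. Since $W\le D$ and $\mathbb{E}\,W=1$, we get $\Pr[W\ge D/4]\ge1/(4D)$. On $D$ disjoint copies with $k=1$, the expected optimum is $\Omega(D)$, while $F_1=1$.

## 4. Cost-Effectiveness Maximization

In this section $G$ is acyclic, there is no deadline, and each $f_t$ is any monotone subadditive function as in Section 2.1. This includes the source-side function $1-\prod_{u\in A\cap\Gamma(t)}(1-p_u)$ used by Miyauchi et al. Our bounds depend on neither the depth nor the degree.

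### 4.1. Subadditivity of the Expected Optimum

For given thresholds, two campaigns may each be worthless while their union is valuable. The next theorem says that such combinations give no advantage in expectation, even if we select the best one after seeing the thresholds.

**Theorem 4.** *Suppose that $G$ is acyclic, there is no deadline, influence is subadditive, and thresholds are random. For every finite nonempty collection of triples $(\lambda_i,X_i,Y_i)$ with $\lambda_i\ge0$ and $X_i,Y_i\subseteq V$,*

$$\mathbb{E}\max_i\lambda_i\sigma_\theta(X_i\cup Y_i)\le\mathbb{E}\max_i\lambda_i\sigma_\theta(X_i)+\mathbb{E}\max_i\lambda_i\sigma_\theta(Y_i).$$

*Proof.* List the customers in a topological order $t_1,\dots,t_m$. For option $i$, call a node *red* if it lies in $A_\theta(X_i)$, and *blue* if it lies in $A_{\mathbf1-\theta}(Y_i)$. A node may have both colors.

For $j=0,\dots,m$, define process $j$ for option $i$ as follows.

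- The nodes of $X_i\cup Y_i$ are active, and all other channels are inactive.
- Each of $t_1,\dots,t_j$ is active exactly when it is red or blue.
- Each remaining customer $t\notin X_i\cup Y_i$ is active exactly when its active in-neighbors have influence at least $\theta_t$.

Let $Z_j$ be the maximum over $i$ of $\lambda_i$ times the active weight. Then $Z_0=\max_i\lambda_i\sigma_\theta(X_i\cup Y_i)$, and

$$Z_m\le\max_i\lambda_i\sigma_\theta(X_i)+\max_i\lambda_i\sigma_{\mathbf1-\theta}(Y_i).$$

Since $\mathbf1-\theta$ has the same distribution as $\theta$, it suffices to prove $\mathbb{E}Z_{j-1}\le\mathbb{E}Z_j$.

Put $t=t_j$ and fix all thresholds except $\theta_t$. For each option, the colors and states of earlier nodes are now fixed, and agree in processes $j-1$ and $j$. Later customers respond only to whether $t$ is active, and not to its color. Thus in both processes, option $i$ has one value $g_i^0$ when $t$ is inactive, and a value $g_i^1\ge g_i^0$ when $t$ is active. If $t\in X_i\cup Y_i$, set $g_i^0=g_i^1$.

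Let $a_i$ and $b_i$ be the values of $f_t$ on the red and the blue in-neighbors, respectively. Let $u_i$ be its value on their union. Subadditivity gives $u_i\le\min\{1,a_i+b_i\}$.

Fix $r$, and put $K=\{i:g_i^1\ge r\}$. If some $g_i^0\ge r$, both processes reach $r$ with probability one. If $K$ is empty, neither reaches it. In the remaining case,

$$\Pr[Z_{j-1}\ge r]=\max_{i\in K}u_i\le\min\Big\{1,\ \max_{i\in K}a_i+\max_{i\in K}b_i\Big\}=\Pr[Z_j\ge r].$$

The last equality holds because process $j$ reaches $r$ exactly when $\theta_t\le\max_{i\in K}a_i$ or $1-\theta_t\le\max_{i\in K}b_i$. Integrating over $r$ and the other thresholds completes the proof. ∎

In particular, under these assumptions the expected optimum with $k+l$ channels is at most the sum of the expected optima with $k$ and with $l$ channels.

### 4.2. Approximation by a Single Channel

**Theorem 5.** *Under the assumptions of Theorem 4, for arbitrary positive costs,*

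$$\mathbb{E}\max_{\emptyset\ne X\subseteq S}d_\theta(X)\le H_{|S|}\;\mathbb{E}\max_{s\in S}d_\theta(\{s\}).$$

*Thus returning the most cost-effective single channel is $H_{|S|}$-approximate in expectation. For every $|S|$, there is an instance on which equality holds.*

*Proof.* Order each nonempty $X\subseteq S$ by nonincreasing cost. Let $X^{(j)}$ consist of its $j$th channel, or be empty if $j>|X|$. Then $c(X)\ge j\,c(X^{(j)})$, and $\sigma_\theta(\emptyset)=0$. Apply Theorem 4 repeatedly, with one option for each $X$ and $\lambda_X=1/c(X)$. This gives

$$\mathbb{E}\max_X\frac{\sigma_\theta(X)}{c(X)}\le\sum_{j=1}^{|S|}\mathbb{E}\max_X\frac{\sigma_\theta(X^{(j)})}{c(X)}\le\sum_{j=1}^{|S|}\frac1j\,\mathbb{E}\max_{s\in S}\frac{\sigma_\theta(\{s\})}{c_s}.$$

For equality, take unit costs and one customer of weight one with $f_t(X)=|X|/|S|$. The number of channels it requires is uniform on $\{1,\dots,|S|\}$. The expected optimum is therefore $H_{|S|}/|S|$, while the best single channel has expected value $1/|S|$. ∎

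Miyauchi et al. observed that, for the source-side model with random thresholds, their most cost-effective output had size one. Theorem 5 gives a guarantee for this choice, although the realized objective need not be submodular.

## 5. Conclusion

We have shown that maximum thresholds coverage has no $m^{1-\varepsilon}$-approximation unless $\mathrm{P}=\mathrm{NP}$. For independent uniform thresholds, we have obtained guarantees in expectation against the optimum that knows them. With linear influence, the factor is $O(\gamma D)$ for channels of arbitrary costs, and $O(\min\{D\log n,\sqrt{n\log n}\})$ for unit-cost seeding. With subadditive influence on acyclic networks and no deadline, it is $H_{|S|}$ for cost-effectiveness.

Two questions remain open. The first is whether budget allocation on networks admits a constant or polylogarithmic factor without restrictions on degree and depth. The second is whether a bound like Theorem 5 holds on networks with cycles.
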